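# Finite-Time Collapse under the Population Gradient of a Two-layered ReLU Network and its Applications in Initialization and Symmetry Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow on the network $g(x)=\sum_{j=1}^n\sigma(w_j^\top x)$ with spherical Gaussian input ($\sigma$ = ReLU). Tian (2017) noted that its population gradient is singular only where a weight vanishes. We ask whether training ever reaches this singularity, and show that nearly all nodes can reach it together. First, for every width and teacher, almost every initialization that is scaled up enough leaves exactly $n-2$ weights at zero after a finite time. Second, a wide network needs no scaling. From the usual initialization $\mathcal N(0,I/d)$, with a teacher of $K$ unit nodes, only $O(K\sqrt{d\log n})$ of the $n$ nodes survive. Nodes that meet at the origin are equal, so the flow restores a permutation symmetry that the initialization had broken. After a large initialization, any continuation that treats equal nodes equally has at most three distinct weights. Its loss against an orthonormal teacher is then at least $(K-3)/(8\pi)$ forever. With softplus activation, the obstruction lasts for a time linear in the initialization scale.

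## 1. Introduction

Tian (2017) gave a closed form for the population gradient of

$$g(x;W)=\sum_{j=1}^n\sigma(w_j^\top x),\qquad \sigma(u)=\max(u,0),\tag{1}$$

under Gaussian input. That paper makes three observations about the dynamics. Averaging removes every singularity of ReLU except the one at $w_j=0$. A small initialization gives a convergence guarantee for one node. For many nodes, equal weights get stuck at a saddle, while a suitable infinitesimal asymmetry leads to the teacher.

We ask a question that connects the three: *can a generic trajectory run into the remaining singularity, and so become symmetric again?* The singular set has codimension $d$, which suggests that it is missed. In fact it attracts.

For large initialization, we prove that the number of surviving nodes is exactly two, whatever the width, the dimension $d\ge2$ and the teacher (Thms. 1 and 2).

For wide networks, we prove that the flow begins by pruning its own initialization by magnitude (Thm. 3). With everything but the width fixed, the number of nodes left when the output has come down to the teacher's scale is of order $\sqrt{\log n}$.

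We then show that the lost nodes act as a single node under every continuation that respects permutation symmetry (Thm. 4), and for a long time under smoothing of the activation (Thm. 5).

## 2. Related Works

The landscape of Eqn. 1 has spurious minima (Safran & Shamir, 2018). Extra nodes can turn them into saddles (Safran et al., 2021; Arjevani & Field, 2022), and Huang et al. (2026) describe them in high dimension. Our obstruction is dynamical and occurs at every width.

The closest results on dynamics stay away from the singularity. Xu & Du (2023) prove convergence to a one-node teacher from an initialization that is polynomially small in $n$, and a key step is that no node approaches the origin. Li et al. (2026) treat two-node networks: they classify the critical points with nonzero weights and follow the flow from small initialization. To our knowledge, it has not been shown that random initializations reach the origin, nor how many nodes do.

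Under a smooth loss, distinct nodes cannot merge in finite time along gradient flow (Şimşek et al., 2021) or with small learning rates (Yang et al., 2025). Known causes of collapse include large steps (Yang et al., 2025), gradient noise (Chen et al., 2023) and alignment of directions at vanishing initialization (Maennel et al., 2018). None is present here.

We borrow several standard ideas: contraction of convex gradient flows (Brezis, 1973), normalization of homogeneous flows (Bungert & Burger, 2020), avoidance of strict saddles (Lee et al., 2019), and coupling to independent particles (Sznitman, 1991).

## 3. Problem Definition

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of functions of $x$. The teacher is any $f\in L^2$. The main example is $f=\sum_{k=1}^K\sigma(w_k^{*\top}x)$ with unit weights, for which $\|f\|\le K$. The loss is $J=\frac12\|g-f\|^2$.

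For $\phi\in L^2$ define

$$U_\phi(w)=\mathbb E[\phi(x)\,\sigma(w^\top x)],\qquad G_\phi(w)=\mathbb E[\phi(x)\,\mathbf 1(w^\top x>0)\,x].$$

The population gradient for node $j$ is $G_{g-f}(w_j)$. A *trajectory* is a locally Lipschitz curve $W(t)=(w_1,\dots,w_n)$ such that

$$\dot w_j=-G_{g-f}(w_j)\quad\text{for all $j$ and almost every }t\ge0.\tag{2}$$

A node is *dead* at time $t$ if $w_j(t)=0$, and *live* otherwise. We write $m_j=|w_j|$ and, for live nodes, $e_j=w_j/m_j$.

Trajectories exist: solve the differential equation until a node dies, freeze that node, and continue. They need not be unique, because a dead node may later revive.

A Lipschitz function has zero derivative almost everywhere on its zero set, so Eqn. 2 constrains only the live nodes. In particular, every limit of gradient descent with vanishing learning rate is a trajectory. Thms. 1–3 hold for **all** trajectories.

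## 4. The Singularity at the Origin

**Basic properties.** The definitions give

$$|G_\phi(w)|\le\|\phi\|,\qquad w^\top G_\phi(w)=U_\phi(w).\tag{3}$$

Since $\mathbf 1(w^\top x>0)\,v^\top x\le\sigma(v^\top x)$, we also have

$$(w-v)^\top G_\phi(w)\ge U_\phi(w)-U_\phi(v)\qquad\text{when }\phi\ge0.\tag{4}$$

By Eqn. 3, a live node obeys $\dot m_j=-U_{g-f}(e_j)$. Suppose the student overshoots the teacher, so that $U_{g-f}$ is positive in every direction. Then a short node shrinks at a speed that does not decay with its length.

**The analytical formula.** For a unit vector $e$ and $\theta=\angle(e,w)$, Theorem 1 of Tian (2017) states that

$$F(e,w):=\mathbb E[\sigma(w^\top x)\mathbf 1(e^\top x>0)x]=\tfrac1{2\pi}\big[(\pi-\theta)w+|w|\sin\theta\,e\big].\tag{5}$$

Let $h(\theta)=\frac1{2\pi}[(\pi-\theta)\cos\theta+\sin\theta]$. It decreases strictly from $h(0)=\frac12$ to $h(\pi)=0$, and $h(\pi-\alpha)\le\alpha^3$. Put $\theta_{ij}=\angle(e_i,e_j)$. For $f=0$, Eqn. 2 becomes

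$$\dot m_j=-\sum_i m_i h(\theta_{ij}),\qquad m_j\dot e_j=-\frac1{2\pi}\sum_i m_i(\pi-\theta_{ij})(e_i-\cos\theta_{ij}\,e_j).\tag{6}$$

**Proposition 1.** *For $f=0$, each initial point has a unique trajectory $t\mapsto\Phi_t(W)$. The map $\Phi_t$ is 1-Lipschitz and positively homogeneous, and each $\exp(t/2)\,m_j(t)$ is nonincreasing. For any $f$, every trajectory satisfies*

$$|W(t)-\Phi_t(W(0))|\le\sqrt n\,\|f\|\,t.$$

All proofs are in the Supplementary Materials.

## 5. Collapse Analysis

### 5.1 Teacher-free case

**Theorem 1.** *Let $n\ge2$. For almost every $W^0$ there are $T_0<\infty$ and $c>0$ such that, for all $t\ge T_0$, the configuration $\Phi_t(W^0)$ has exactly two live nodes. Their angle tends to $\pi$. Their norms and $\min_{|e|=1}U_g(e)$ are at least $c\exp(-t/2)$.*

The intuition is that any two nodes shrink each other unless they are opposite, and three nodes cannot be pairwise opposite. Three nodes can therefore live forever only in an unstable balance. The delicate case has one dominant node, with the others gathered in the opposite direction where they barely feel it.

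### 5.2 Large initialization

Scaling up the initialization is equivalent to scaling down the teacher. Since $U_g$ is strictly positive in Thm. 1, the deaths survive this perturbation exactly.

**Theorem 2.** *Let $n\ge2$. For almost every $W^0$ there are a time $T$ and a pair of nodes, depending only on $W^0$, with the following property. For every teacher $f$ and all sufficiently large $s$, every trajectory from $sW^0$ has exactly this pair live throughout $[T,\log s]$.*

In particular, with independent $\mathcal N(0,s^2I)$ weights, exactly $n-2$ nodes are simultaneously dead at some time, with probability tending to one as $s\to\infty$.

### 5.3 Wide networks

A wide network overshoots the teacher even at ordinary scales. The next theorem is non-asymptotic, and its constants do not depend on $d$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Theorem 3.** *There is an absolute constant $\gamma\in(0,1)$, and for each $\delta\in(0,1)$ a constant $C_\delta$, such that the following holds. Let $n\ge3$, let the initial weights be independent $\mathcal N(0,s^2I_d)$, and put $\beta=\|f\|/s$ and $\ell=\log n$. Suppose that*

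$$C_\delta(1+\beta\sqrt\ell)\le N_*\le n/\ell^4,\qquad N_*^{1-\gamma}n^\gamma\ge C_\delta\,d\,\ell^2.\tag{7}$$

*Then there is a deterministic time $t_*\lesssim1/N_*$ such that, with probability at least $1-\delta$, every trajectory has these properties:*

1. *At time $t_*$, every node outside the $6N_*$ initially longest is dead.*
2. *The $N_*/2$ initially longest nodes are live throughout $[0,t_*]$.*
3. *At time $t_*$, $\|g\|\asymp sN_*/\sqrt{\log(n/N_*)}$.*

The idea is that a wide random network is close to a multiple of $|x|$. Every node then moves straight towards the origin at a common speed. The proof keeps this approximation valid until as few as constantly many nodes remain, by showing that dying nodes carry the accumulated error away with them.

**Standard initialization.** Take $s=1/\sqrt d$, a teacher with $K$ unit nodes, and fixed $\delta$. Once $n$ exceeds a fixed polynomial in $d$ and $K$, we may take $N_*=C_\delta(1+\beta\sqrt\ell)$. Only $O(K\sqrt{d\log n})$ nodes are then live at time $t_*$.

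For fixed $d$, $s$ and $f\ne0$, part 3 says that $\|g\|$ is at that time within a constant factor of $\|f\|$. Parts 1 and 2 show that the number of live nodes has order exactly $\sqrt{\log n}$.

**How small the initialization must be.** Suppose that $s\ge\|f\|\ell^5/n$ and $n\ge d\ell^7$, with $n$ large. Then $N_*=n/\ell^4$ is allowed, and all but a vanishing fraction of the nodes die. To keep its nodes away from the origin, a wide network needs a scale at most $\|f\|/n$, up to logarithms.

## 6. Symmetry Restoration

Call a trajectory *symmetric* if nodes that are equal at some time stay equal. The trajectory that freezes dead nodes is symmetric. So is any trajectory selected by a deterministic rule that depends on the current weights and commutes with relabelling, even if the rule revives dead nodes.

**Theorem 4.** *If a symmetric trajectory has at most $k$ live nodes at some time, then it has at most $k+1$ distinct weights at all later times. If the teacher has $K$ orthonormal weights, then at all those times*

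$$J\ge\frac{K-k-1}{8\pi}.$$

By Thm. 2, a sufficiently large generic initialization gives $J\ge(K-3)/(8\pi)$ at any width. For $K\ge4$ the teacher is never recovered, although the student can represent it whenever $n\ge K$.

Thm. 3 gives an explicit scale. If $s\ge K\sqrt{\log n}$ and $n$ exceeds a fixed polynomial in $d$ (depending on $\delta$), the bound holds with $k\le12C_\delta$, with probability at least $1-\delta$.

Permanent failure is claimed only for symmetric trajectories. A finite learning rate leaves small differences between the collapsed nodes, and these may grow later.

## 7. Extension to Smooth Activations

One may ask whether the obstruction depends on how Eqn. 2 is continued past the singularity. Replace the student's ReLU by the softplus $\sigma_b(u)=b^{-1}\log(1+\exp(bu))$. The gradient flow is then smooth and unique.

**Theorem 5.** *For almost every $W^0$ there are $T,c>0$ with the following property. For every $f$, all sufficiently large $s$ and all $b\ge1$, the softplus flow from $sW^0$ satisfies*

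$$|w_i(t)-w_j(t)|\le\exp\big(-b(cs-\|f\|t)\big)\qquad(t\ge T)$$

*for all $i,j$ outside the pair of Thm. 2.*

The network is thus exponentially close to one with three distinct weights until time $cs/(2\|f\|)$. For an orthonormal teacher, the proof of Thm. 4 gives $J\ge(K-3)/(8\pi)-o(1)$ until that time, as $s\to\infty$. By comparison, the teacher-free flow shrinks to unit size in time $O(\log s)$.

## 8. Conclusion and Future Work

The singularity left by Gaussian averaging shapes the early training of Eqn. 1. It absorbs all but two nodes after a large initialization, and all but order $\sqrt{\log n}$ nodes of a wide network at a fixed scale.

Three questions remain open. How fast does a finite learning rate separate the collapsed nodes? Is two still the number of survivors for non-isotropic inputs? What happens for top weights of mixed sign? Our proofs use $g\ge0$ and fixed top weights throughout.

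# Supplementary Materials

Differential inequalities are understood to hold for almost every time.

## A. The Singularity at the Origin

**Proof of Proposition 1.** Let $W$ and $\bar W$ be trajectories for the teachers $f$ and $0$, with outputs $g$ and $\bar g$. By Eqn. 4,

$$\sum_j(w_j-\bar w_j)^\top\big(G_g(w_j)-G_{\bar g}(\bar w_j)\big)\ge\langle g,g-\bar g\rangle-\langle\bar g,g-\bar g\rangle\ge0.$$

With Eqn. 3 this gives $\frac{d}{dt}|W-\bar W|\le\sqrt n\|f\|$. Uniqueness for $f=0$, the Lipschitz bound and the comparison follow. Homogeneity follows from uniqueness, and Eqn. 6 gives $\dot m_j\le-m_j/2$. ∎

**Regularity.** We use three elementary bounds:

$$\|\sigma(w^\top\cdot)-\sigma(v^\top\cdot)\|\le|w-v|,\qquad \Big|\frac w{|w|}-\frac v{|v|}\Big|\le\frac{2|w-v|}{|w|},\qquad |d_eF(e,w)|\le\frac{|w|\sin\theta}{\pi}.\tag{8}$$

The last bounds the derivative in $e$ along the sphere. It follows from $2\pi\,dF=-(w-|w|\cos\theta\,e)\,d\theta+|w|\sin\theta\,de$.

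The teacher-free loss $J_0=\frac12\sum_{i,j}m_im_jh(\theta_{ij})$ is $C^2$ wherever all nodes are live. Only $\theta_{ij}\in\{0,\pi\}$ needs checking. Near these angles, the non-smooth part of $h$ is $|e_i\mp e_j|^3$ times an analytic function of $|e_i\mp e_j|^2$, which is $C^2$. Hence $\Phi_t$ is a local $C^1$ diffeomorphism at each point whose nodes stay live on $[0,t]$.

## B. Collapse Analysis

### B.1 Teacher-free case

**Lemma 1 (At least two nodes survive).** *If the weights of $W$ do not all lie on one closed ray from the origin, then neither do those of $\Phi_t(W)$.*

*Proof.* Fix a unit vector $e$ and let $Q=\sum_j(m_j-e^\top w_j)\ge0$. It vanishes exactly when all weights lie on the ray of $e$. Summing over live nodes,

$$\dot Q=\sum_{i,j}m_i\,(e-e_j)^\top F(e_j,e_i).$$

Write $\theta=\theta_{ij}$. By Eqn. 5,

$$2\pi(e_i-e_j)^\top F(e_j,e_i)=(\pi-\theta-\sin\theta)(1-\cos\theta)\ge c\sin^4\theta$$

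for an absolute $c>0$. Indeed, the middle expression is positive on $(0,\pi)$ and vanishes to orders two and three at the ends.

The vector $2\pi F(e_j,e_i)$ has component $\pi-\theta+\sin\theta\cos\theta\le\pi$ along $e_i$, and its orthogonal part has length $\sin^2\theta$. Therefore

$$2\pi(e-e_i)^\top F(e_j,e_i)\ge-\pi(1-e^\top e_i)-\sin^2\theta\,|e-e_i|.$$

Add the two inequalities, complete the square, and use $|e-e_i|^2=2(1-e^\top e_i)$. This gives $(e-e_j)^\top F(e_j,e_i)\ge-C(1-e^\top e_i)$. Hence $\dot Q\ge-CnQ$, and $Q$ stays positive. ∎

**Lemma 2 (Three nodes do not survive).** *For $n\ge3$, the set of $W$ whose nodes are all live forever under $\Phi_t$ has measure zero.*

*Proof.* By homogeneity, $\hat W=W/|W|$ follows the gradient flow of $R=J_0/|W|^2$. This function is built from semialgebraic operations and $\arccos$, so it is definable in the o-minimal structure $\mathbb R_{\rm an}$.

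Gradient trajectories of a bounded definable $C^1$ function on a bounded open set have finite length (Kurdyka, 1998, Theorem 2). Apply this on $\{\frac12<|W|<2,\ \text{all }w_j\ne0\}$. We obtain a limit $\hat W(t)\to V=(v_1,\dots,v_n)$ with $|V|=1$. We show that each possible kind of limit comes from a null set.

**Case 1: all $v_j\ne0$.** Then $V$ is a critical point of $R$. Three directions cannot be pairwise opposite, so

$$2R(V)=\tfrac12+\sum_{i\ne j}|v_i||v_j|h(\theta_{ij})>\tfrac12.$$

The Hessian of $R$ at $V$ is $\nabla^2J_0(V)-2R(V)I$. It annihilates $V$, and its quadratic form at $(v_1/|v_1|,0,\dots,0)$ equals $\frac12-2R(V)<0$. Thus the time-one map on the sphere has an eigenvalue greater than one at $V$.

By the center-stable manifold theorem for $C^1$ local diffeomorphisms (Shub, 1987, Theorem III.7), $V$ has a neighborhood such that the points whose orbits stay in it lie in a $C^1$ disc of positive codimension. Countably many such neighborhoods cover all these $V$, and local diffeomorphisms pull null sets back to null sets. So Case 1 is null on the sphere, and by homogeneity in $\mathbb R^{nd}$.

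In the remaining cases some $v_j=0$. For such $j$, the normalized norm $\hat m_j$ is positive, tends to zero, and has derivative $-\sum_i\hat m_ih(\theta_{ij})+2R\hat m_j$. Therefore

$$\liminf_{t\to\infty}\sum_i\hat m_ih(\theta_{ij})=0.\tag{9}$$

Along a subsequence, $e_j$ thus becomes opposite to every nonzero $v_i$. So the nonzero $v_i$ share one direction $e$.

**Case 2: some $v_j=0$, and at least two limits, say $v_1$ and $v_2$, are nonzero.** Every node has either $\hat m_i\to0$ or $e_i\to e$. By Eqn. 8,

$$|\dot w_1-\dot w_2|\le\sum_i|F(e_1,w_i)-F(e_2,w_i)|=o\big(|W|\,|e_1-e_2|\big)=o\big(|w_1-w_2|\big).$$

But $|w_1-w_2|=O(\exp(-t/2))$ by Proposition 1. Hence $w_1=w_2$ at large times, and by backward uniqueness at time zero. This is a null set.

**Case 3: only one limit, say $v_1$, is nonzero.** Put

$$M=\sum_{j\ge2}m_j,\qquad \mu=M/m_1\to0,\qquad \alpha_j=\angle(e_j,-e_1),\qquad \alpha=\max_{j\ge2}\alpha_j.$$

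We first derive rates of convergence. All estimates are for large $t$ and $j\ge2$.

In Eqn. 6, node 1 moves $e_j$ straight towards $-e_1$ at speed $(m_1/m_j)\,\alpha_j\sin\alpha_j/(2\pi)$. The other nodes contribute speed at most $M\alpha/m_j$, and $|\dot e_1|\le\mu\alpha$. Thus

$$\dot\alpha_j\le-\frac{m_1}{m_j}\Big(\frac{\alpha_j\sin\alpha_j}{2\pi}-2\mu\alpha\Big),\qquad|\dot e_j|\le\frac{m_1}{m_j}(\alpha^2+\mu\alpha).\tag{10}$$

Since $\mu\to0$, the angle $\alpha_j$ eventually cannot cross any given level in $(0,\pi)$ upwards. Eqn. 9 gives $\liminf\alpha_j=0$, so $\alpha\to0$. Now Eqn. 6 reads

$$\dot m_1=-(\tfrac12+o(1))m_1,\qquad\dot m_j=-m_1h(\pi-\alpha_j)-(\tfrac12+o(1))M.$$

As $n\ge3$, this gives

$$-n-n\alpha^3/\mu\le\dot\mu/\mu\le-\tfrac14.$$

So $\mu$ decays exponentially. When $\alpha/\mu$ exceeds a large constant, apply Eqn. 10 to a maximizing $j$ and use $m_1/m_j\ge1/\mu$:

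$$\frac d{dt}\log\frac\alpha\mu\le-\Big(\frac18-n\alpha^2\Big)\frac\alpha\mu+n+2<0.$$

Hence $\alpha=O(\mu)$, and so $\dot m_j=-(\frac12+o(1))M$ for every $j\ge2$. Integrating from $t$ to $\infty$ gives $m_j/M\to1/(n-1)$. By Eqn. 10, $|\dot e_j|=O(\mu)$. Therefore

$$\int^\infty\big(|e_2-e_3|+|\dot e_2|+|\dot e_3|\big)\,dt<\infty.\tag{11}$$

Next consider $\psi(W)=m_2-m_3$. Along the flow $\dot\psi=-\Gamma$, where $\Gamma(W)=U_g(e_2)-U_g(e_3)$. Differentiating $\Gamma$ through $g$ gives $F(e_i,e_2)-F(e_i,e_3)$ in block $i$. Differentiating through $e_2$ and $e_3$ gives $-\dot e_2$ and $\dot e_3$. Thus

$$|\nabla\Gamma|\le\sqrt n\,|e_2-e_3|+|\dot e_2|+|\dot e_3|.$$

Let $\psi_t=\psi\circ\Phi_t$. For $t\ge T$,

$$\nabla\psi_t(W)=D\Phi_T(W)^\top\Big[\nabla\psi(W(T))-\int_T^tD\Phi_{u-T}(W(T))^\top\nabla\Gamma(W(u))\,du\Big].$$

Here $|\nabla\psi|=\sqrt2$, each $D\Phi$ has norm at most one, and $D\Phi_T(W)$ is invertible. By Eqn. 11, we can choose $T$ so that $\int_T^\infty|\nabla\Gamma|<1$. Hence $\nabla\psi_t(W)$ converges to a **nonzero** vector at every $W$ of Case 3.

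On the other hand, the functions $\psi_t$ are $\sqrt2$-Lipschitz on all of $\mathbb R^{nd}$ and tend to zero locally uniformly. So $\nabla\psi_t\to0$ weak-$*$ in $L^\infty$. By bounded convergence, the pointwise limit is zero almost everywhere on the Borel set of Case 3. That set is therefore null. ∎

Lemma 2 must be applied after some nodes have died, where the flow is no longer invertible. For nonempty $I$, let $X_I$ be the set of configurations with live set $I$, equipped with the Lebesgue measure of $\mathbb R^{d|I|}$. Call a Borel set $Z\not\ni0$ *negligible* if $Z\cap X_I$ is null in $X_I$ for every $I$.

**Lemma 3.** *If $Z$ is negligible, so is the set of $W$ with $\Phi_t(W)\in Z$ for some rational $t\ge0$.*

*Proof.* By Eqns. 3 and 8, if node $j$ is live in both $W$ and $W'$, then

$$|G_g(w_j)-G_{g'}(w'_j)|\le2\sqrt n\,\frac{|W|}{m_j}\,|W-W'|.$$

Call a step $W\to\Phi_\tau(W)$ *short* if $4n\tau|W|$ is at most the smallest live norm of $\Phi_\tau(W)$.

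Suppose $W,W'\in X_I$ make short steps of length $\tau$ into $X_{I'}$ and agree outside $I'$. Integrate the bound above for $j\in I'$. Since norms decrease and $\Phi_t$ is 1-Lipschitz, we get

$$|\Phi_\tau(W)-\Phi_\tau(W')|\ge\tfrac12|W-W'|.$$

So, with the weights outside $I'$ fixed, the points that make such a step into $Z\cap X_{I'}$ form a Lipschitz image of a null subset of $\mathbb R^{d|I'|}$. By Fubini's theorem and a countable union, the points that reach $Z$ in one short step of rational length form a negligible set. By induction, the same holds for finitely many steps.

Finally, any orbit segment of rational duration that ends away from $0$ splits into finitely many such steps. To see this, enclose each of its finitely many death times in a small rational interval. The nodes that survive the interval have norms bounded below, so a small enough interval is a short step. On the remaining compact intervals, all live norms are bounded below. ∎

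**Proof of Theorem 1.** The live set only shrinks, so it is eventually constant. By Lemma 2, applied in each $X_I$, the configurations with at least three live nodes and no further deaths form a negligible set. This set is forward invariant, so by Lemma 3 almost no orbit enters it. By Lemma 1, almost every orbit keeps two live nodes with different directions.

So from some time $T_0$ on, exactly two nodes are live, say nodes 1 and 2, at an angle $\theta>0$. By Eqn. 6,

$$\dot\theta=\frac1{2\pi}\Big(\frac{m_1}{m_2}+\frac{m_2}{m_1}\Big)(\pi-\theta)\sin\theta,$$

so $\theta$ increases to $\pi$. On $[\theta(T_0),\pi]$ we have $h(\theta)\le C(\pi-\theta)\sin\theta$. Thus

$$\frac d{dt}\log\big(\exp(t/2)\,m_1\big)=-\frac{m_2}{m_1}h(\theta)\ge-2\pi C\,\dot\theta,$$

and likewise for $m_2$. This bounds both norms below by a multiple of $\exp(-t/2)$. For any unit $e$, one of the two nodes makes an angle at least $\theta/2$ with $-e$. Hence $U_g(e)\ge\min(m_1,m_2)\,h(\pi-\theta(T_0)/2)$. ∎

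### B.2 Large initialization

**Proof of Theorem 2.** Take $T_0$, $c$ and the pair from Thm. 1. By Proposition 1, $|W(t)-s\Phi_t(W^0)|\le\sqrt n\|f\|t$. For large $s$, unit $e$ and $t\in[T_0,\log s]$,

$$U_{g-f}(e)\ge cs\exp(-t/2)-\|f\|(1+nt)\ge\tfrac c2\sqrt s.$$

A node outside the pair has norm at most $\sqrt n\|f\|T_0$ at time $T_0$. While live, it shrinks at speed at least $c\sqrt s/2$. It is therefore dead throughout $[T_0+1,\log s]$. The nodes of the pair have norms at least $c\sqrt s-\sqrt n\|f\|\log s>0$ on this interval. ∎

### B.3 Wide networks

We prove Thm. 3. Dividing the weights and the teacher by $s$, we may assume $s=1$ and $\|f\|=\beta$. Write $w_j(0)=r_j\xi_j$, where $r_j\sim\chi_d$ is independent of the uniform unit vector $\xi_j$. For $r\sim\chi_d$ put

$$p(u)=\mathbb P(r>u),\qquad a(u)=\mathbb E[r-u\mid r>u],\qquad\lambda=-p'/p.$$

Note that $p(u)a(u)=\int_u^\infty p$.

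**Lemma 4.** *For $u\ge0$, the function $a$ is nonincreasing, and*

$$\lambda a\le1,\qquad p(u-a(u))\le3p(u),\qquad\mathbb E(r-u)_+^2\le2p(u)a(u)^2.$$

*For $u\le\sqrt d$ we have $p\asymp1$ and $a\asymp1+\sqrt d-u$. For $u\ge\sqrt d$ we have $\lambda\asymp1/a\asymp\sqrt{1+\log(1/p)}$.*

*Proof.* The density is proportional to $\exp(-H)$, where $H(r)=r^2/2-(d-1)\log r$ is convex. So $\lambda$ is nondecreasing. The formula $p(u+v)/p(u)=\exp(-\int_u^{u+v}\lambda)$ gives the monotonicity of $a$ and the first two inequalities. The third follows from $\mathbb E(r-u)_+^2=2\int_u^\infty pa$.

We have $H'(\sqrt d)\in(0,1]$, and $1\le H''\le2$ on $[\sqrt d,\infty)$. So for $u=\sqrt d+v$ with $v,y\ge0$,

$$vy+y^2/2\le H(u+y)-H(u)\le(1+2v)y+y^2.$$

Integration gives $\lambda\asymp1/a\asymp1+v$. Also $p(\sqrt d)\asymp1$, since it is positive for each $d$ and tends to $\frac12$. Integrating $\lambda$ now gives $1+\log(1/p)\asymp(1+v)^2$. The estimates for $u\le\sqrt d$ follow from those at $\sqrt d$. ∎

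**The reference flow.** Let $q(x)=\mathbb E_\xi\,\sigma(\xi^\top x)$, a multiple of $|x|$. Put $\kappa=\|q\|^2$, which lies in $[\frac1{2\pi},\frac12]$ by Jensen's inequality. By rotational symmetry, $G_q(w)=\kappa w/|w|$ for $w\ne0$. Define a deterministic threshold $\rho(t)$ by

$$\dot\rho=\kappa Na,\qquad\rho(0)=0,\qquad\text{where }N=np(\rho),\quad a=a(\rho).$$

Let $\bar w_j=(r_j-\rho)_+\xi_j$, with network output $\bar g$. The mean of $\bar g$ over the initialization is $\tilde g=Na\,q$, and

$$\dot{\bar w}_j=-G_{\tilde g}(\bar w_j).$$

Put $z=\|\bar g-\tilde g\|$. Independence and Lemma 4 give $\mathbb Ez^2\le Na^2$.

Define $t_0$ by $\rho(t_0)=\sqrt d$, and $t_*$ by $N(t_*)=N_*$. Write $\rho_*$ and $a_*$ for the values at $t_*$. For large $C_\delta$, Eqn. 7 forces $n$ to be large, $d\le n$ and $t_0<t_*$. Since $\dot N=-\kappa\lambda aN^2$, Lemma 4 gives an absolute $c_1\in(0,1]$ with

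$$c_1N^2\le-\dot N\le N^2\quad(t\ge t_0).\tag{12}$$

It also gives

$$t_0=\int_0^{\sqrt d}\frac{du}{\kappa np(u)a(u)}\lesssim\frac\ell n,\qquad t_*\lesssim\frac1{N_*},\qquad a_*^2\asymp\frac1{\log(n/N_*)}\ge\frac1\ell.$$

Fix $\nu=c_1/4$, $\gamma=\nu^2/7$ and $c_0=1/60$. For large $C_\delta$ we have $\beta\le c_0N_*a_*\le c_0Na$ on $[0,t_*]$.

**Lemma 5.** *If $C_\delta$ is large enough, the following hold together with probability at least $1-\delta$:*

- *(a) $\#\{j:r_j>u\}\le2np(u)$ for all $u\le\rho_*$.*
- *(b) $z\le c_0Na$ on $[0,t_*]$.*
- *(c) $\#\{j:r_j>\rho_*+c_0a_*\}\ge N_*/2$.*
- *(d) $\int_0^{t_0}z^2\,dt\lesssim d/\delta$ and $\int_{t_0}^{t_*}N^{-\gamma}z^2\,dt\lesssim N_*^{-\gamma}a_*^2/\delta$.*

*Proof.* Use the filtration in $u$ generated by all $\xi_j$ and all $\min(r_j,u)$. Each $\mathbf 1(r_j>u)/p(u)$ is a martingale. Hence so are

$$\frac1{np(u)}\sum_j\mathbf 1(r_j>u)-1,\qquad Y_u=\frac1{np(u)}\sum_j\mathbf 1(r_j>u)\,\sigma(\xi_j^\top\cdot)-q,$$

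the second with values in $L^2$. Both have second moment at most $1/N_*$ at $u=\rho_*$. By Doob's inequality, both have norm at most $c_0$ on $[0,\rho_*]$, except with probability $O(1/N_*)$. This gives (a), which is trivial for $u<0$.

By Chebyshev's inequality, $z(t_*)\le c_0N_*a_*$ except with probability $O(1/N_*)$. Since $\bar g-\tilde g=\int_\rho^\infty np(u)Y_u\,du$, we obtain (b):

$$z\le c_0\int_\rho^{\rho_*}np(u)\,du+c_0N_*a_*=c_0Na.$$

Splitting $\int_{\rho_*}^\infty p$ at $\rho_*+c_0a_*$ shows that $p(\rho_*+c_0a_*)\ge(1-c_0)p(\rho_*)$. So (c) also fails with probability $O(1/N_*)$, by Chebyshev's inequality.

For (d), first note that

$$\mathbb E\int_0^{t_0}z^2\,dt\le\kappa^{-1}\int_0^{\sqrt d}a(u)\,du\lesssim d.$$

On $[t_0,t_*]$, Lemma 4 gives $a^2\lesssim a_*^2(1+\log(N/N_*))$. By Eqn. 12,

$$\mathbb E\int_{t_0}^{t_*}N^{-\gamma}z^2\,dt\lesssim a_*^2\int_{N_*}^\infty N^{-1-\gamma}\Big(1+\log\frac N{N_*}\Big)dN\lesssim N_*^{-\gamma}a_*^2.$$

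Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** Work on the event of Lemma 5 and take any trajectory. Put

$$y=\|g-\tilde g\|,\qquad\varepsilon(t)=\int_0^t(y+\beta),\qquad\Delta=|W-\bar W|^2.$$

Let $\tau$ be the largest time in $[0,t_*]$ such that

$$\varepsilon\le c_0a_*\quad\text{and}\quad\dot\varepsilon\le\dot\rho\qquad\text{on }[0,\tau].\tag{13}$$

All quantities in Eqn. 13 are continuous, and both inequalities are strict at time zero. We show that both are strict at $\tau$, which forces $\tau=t_*$.

**Step 1: few nodes carry an error.** By Eqn. 3, $\dot w_j$ differs from $-G_{\tilde g}(w_j)$ by at most $\dot\varepsilon$. The map $G_{\tilde g}$ is monotone by Eqn. 4, so

$$|w_j-\bar w_j|\le\varepsilon\quad\text{for every }j.\tag{14}$$

On $[0,\tau]$, a live node also has $\dot m_j\le-\dot\rho+\dot\varepsilon\le0$. Hence $m_j\le(r_j-\rho+\varepsilon)_+$, and $w_j=\bar w_j=0$ unless $r_j>\rho-\varepsilon$. By (a) and Lemma 4, at most $2np(\rho-\varepsilon)\le6N$ nodes have $r_j>\rho-\varepsilon$. Therefore

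$$\sum_j|w_j-\bar w_j|\le6N\varepsilon,\qquad\Delta\le6N\varepsilon^2,\qquad y\le z+6N\varepsilon\le7c_0Na.\tag{15}$$

So $\dot\varepsilon\le8c_0Na<\kappa Na=\dot\rho$, and the second inequality of Eqn. 13 is strict.

**Step 2: an energy inequality.** Apply Eqn. 4 to both $g$ and $\tilde g$:

$$\dot\Delta\le-2\langle g-\tilde g,g-\bar g\rangle+2\beta\sum_j|w_j-\bar w_j|\le-y^2+z^2+12\beta N\varepsilon.$$

Since $y^2\ge\frac12\dot\varepsilon^2-\beta^2$, on $[0,\tau]$ we have

$$\dot\Delta\le-\tfrac12\dot\varepsilon^2+\beta^2+z^2+12\beta N\varepsilon.\tag{16}$$

**Step 3: early times.** Let $t\le\min(\tau,t_0)$. Integrate Eqn. 16, using $\Delta(0)=0$ and the Cauchy–Schwarz inequality:

$$\varepsilon(t)^2\le t_0\int_0^t\dot\varepsilon^2\le2t_0\int_0^{t_0}z^2+2\beta^2t_0^2+24\beta nt_0^2\,\varepsilon(t).$$

By (d) and $t_0\lesssim\ell/n$,

$$\varepsilon(t)^2\lesssim\frac{d\ell}{\delta n}+\frac{\beta^2\ell^4}{n^2}.\tag{17}$$

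**Step 4: late times.** Suppose $\tau>t_0$, and let $\mathcal L=\Delta+\nu N\varepsilon^2$ on $[t_0,\tau]$. By Eqn. 15, $\nu N\varepsilon^2\le\mathcal L\le7N\varepsilon^2$. By Eqn. 12,

$$\frac d{dt}(\nu N\varepsilon^2)\le-4\nu^2N^2\varepsilon^2+2\nu N\varepsilon\dot\varepsilon\le-2\nu^2N^2\varepsilon^2+\tfrac12\dot\varepsilon^2.$$

Add Eqn. 16 and use $12\beta N\varepsilon\le\nu^2N^2\varepsilon^2+36\beta^2/\nu^2$. For an absolute constant $C$,

$$\dot{\mathcal L}\le-\gamma N\mathcal L+C\beta^2+z^2.$$

Since $-\dot N\le N^2$, this implies $\frac d{dt}(N^{-\gamma}\mathcal L)\le N^{-\gamma}(C\beta^2+z^2)$. Integrate, using (d), Eqn. 12 and $N(\tau)\ge N_*$:

$$N_*^{1-\gamma}\varepsilon(\tau)^2\lesssim n^{1-\gamma}\varepsilon(t_0)^2+\beta^2N_*^{-1-\gamma}+N_*^{-\gamma}a_*^2/\delta.$$

Now insert Eqn. 17, together with $\ell^4\le n/N_*$ and $a_*^2\gtrsim1/\ell$:

$$\frac{\varepsilon(\tau)^2}{a_*^2}\lesssim\frac{d\ell^2}{\delta N_*^{1-\gamma}n^\gamma}+\frac{\beta^2\ell}{N_*^2}+\frac1{\delta N_*}.$$

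If $\tau\le t_0$, the same bound follows directly from Eqn. 17. By Eqn. 7, the right side is $O(1/(\delta C_\delta))$. For large $C_\delta$, the first inequality of Eqn. 13 is therefore strict too, and $\tau=t_*$.

Part 1 is now Step 1 at time $t_*$. Part 2 follows from (c) and Eqn. 14, since $m_j\ge r_j-\rho_*-c_0a_*$ on $[0,t_*]$. Part 3 follows from $\|\tilde g\|=\sqrt\kappa\,Na$ and $y\le7c_0Na$. ∎

## C. Symmetry Restoration

**Proof of Theorem 4.** The dead nodes are equal and remain equal, which gives the first claim.

The projection of $\sigma(w^\top x)$ onto the Hermite polynomials of degree two is $\frac{|w|}{2\sqrt{2\pi}}((e^\top x)^2-1)$, where $e=w/|w|$. Put $A=\sum_jm_je_je_j^\top$ and $A^*=\sum_{i=1}^Kw_i^*w_i^{*\top}$. For symmetric $B$ we have $\mathrm{Var}(x^\top Bx)=2\|B\|_F^2$, so

$$J\ge\frac1{8\pi}\|A-A^*\|_F^2.$$

The matrix $A$ has rank at most $k+1$, and $A^*$ is an orthogonal projection of rank $K$. The Eckart–Young theorem gives $\|A-A^*\|_F^2\ge K-k-1$. ∎

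The degree-two projection of any square-integrable function of $e^\top x$ is a multiple of $(e^\top x)^2-1$. So the same bound holds for a softplus student with at most $k+1$ distinct weights.

## D. Extension to Smooth Activations

**Proof of Theorem 5.** We use the bounds

$$0\le\sigma_b-\sigma\le\frac1b,\qquad|u\sigma_b'(u)-\sigma(u)|\le\frac1b,\qquad\frac b4\exp(-b|u|)\le\sigma_b''(u)\le\frac b4.$$

Take $T_0$ from Thm. 1, label the surviving pair $\{1,2\}$, and put $\bar W=s\Phi_t(W^0)$. Let $g_b$ be the softplus output and $J_b=\frac12\|g_b\|^2$. Both $J_b$ and $J_0$ are convex, and $-\dot{\bar W}$ is a subgradient of $J_0$ by Eqn. 4. Hence

$$\frac12\frac d{dt}|W-\bar W|^2\le\big[J_b(\bar W)-J_0(\bar W)\big]+\big[J_0(W)-J_b(W)\big]+\sqrt n\|f\|\,|W-\bar W|.$$

The first bracket is $O(s)$ and the second is nonpositive. So $|W-\bar W|=O(\sqrt s)$ on $[0,T_0+2]$, uniformly in $b\ge1$.

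By Thm. 1, there are $c_2,C_2>0$, depending only on $W^0$, such that for large $s$ and $t\in[T_0,T_0+2]$,

$$m_1\ge c_2s,\qquad\min_{|e|=1}U_{g_b-f}(e)\ge c_2s,\qquad\|g_b-f\|\le C_2s.$$

On this interval, $\dot m_j\le-c_2s+C_2s/(bm_j)$ for live nodes. This is at most $-c_2s/2$ whenever $m_j\ge\Lambda/b$, where $\Lambda=2C_2/c_2$. Each node $j\ge3$ has norm $O(\sqrt s)$ at time $T_0$. It therefore lies in the ball of radius $\Lambda/b$ throughout $[T_0+1,T_0+2]$.

All nodes descend the same time-dependent potential $w\mapsto\mathbb E[(g_b-f)\sigma_b(w^\top x)]$. Its Hessian is

$$\mathbb E[g_b\,\sigma_b''(w^\top x)\,xx^\top]-\mathbb E[f\,\sigma_b''(w^\top x)\,xx^\top].$$

The second term has operator norm at most $b\|f\|$, and the first is always positive semidefinite. On the ball, during $[T_0+1,T_0+2]$, the first term dominates

$$\frac{bc_2s}4\,\mathbb E\big[\sigma(e_1^\top x)\exp(-\Lambda|x|)\,xx^\top\big]\succeq c_3bs\,I,$$

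where $c_3>0$ depends only on $W^0$. By Grönwall's inequality, for $i,j\ge3$ and $t\ge T_0+2$,

$$|w_i(t)-w_j(t)|\le2\Lambda\exp(-c_3bs+b\|f\|t).$$

For large $s$, the theorem follows with $T=T_0+2$ and $c=c_3/2$. ∎
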